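# State Matching and Hidden Returns: Learning Recursive Mealy Machines in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive active automata learning uses reference models to learn a black-box system with fewer queries. Existing adaptive algorithms still discover every state, which is infeasible for systems that call the same components in many contexts. We show that state matching can remove this limitation. If the references recognise the entry points of the components, then every deterministic recursive Mealy machine can be learned exactly, even if it has exponentially or infinitely many states. The time is polynomial in the sizes of the recursive description, the references and the longest counterexample. Returns are hidden: any input may cause one, there may be any number of return values, and one input may unwind any number of calls. No reference is needed if the entry points are identified by their outputs or by unknown tokens in the trace. Hypotheses are polynomial-time programs.

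## 1 Introduction

*Active automata learning* (AAL) builds a model of a system under learning (SUL) by experimenting with it. Algorithms such as $L^*$ [3] and $L^\#$ [20] are polynomial in the number of states. *Adaptive* AAL [10, 6, 8] also gives the learner reference models that resemble the SUL. Kruger, Junges and Rot [15] introduced *state matching*, which recognises that a state of the SUL behaves like a reference state, regardless of how it was reached. Their algorithm $AL^\#$ saves up to two orders of magnitude in experiments, which include systems composed of a model and a modified copy of it.

However good its references are, $AL^\#$ must put every state of the SUL in its basis. Software has many states partly because it reuses components. Nested reuse produces exponentially many copies of a component [2], and recursion produces infinitely many [1].

We ask whether recognising a component allows a learner to learn it *once*, for all of its copies. The difficulty is to find where a copy ends. Two copies agree until the component returns, but the return need not be observable when it happens. Learners for procedural systems usually avoid this problem by requiring special return symbols.

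*Contributions.* We give a deterministic algorithm, SelfMatch, that learns recursive Mealy machines with hidden returns in polynomial time (Theorem 6.3). Its only structural assumption is that, directly after each call, the SUL carries some *mark* that determines the entry point. A mark can be a matching reference state. The learner is not told which marks are reliable, which steps are calls, or anything about returns. We derive three consequences.

- References that only recognise entry points make the cost polynomial in the recursive size instead of the number of states (Corollary 7.1).
- No reference is needed if entry points have distinctive outputs or follow unknown tokens (Corollary 7.2). This covers arbitrary deterministic pushdown automata that log their pushes. It also covers every transition structure with random outputs from a large enough alphabet, with high probability.
- Equivalence queries can be replaced by random testing under any distribution (Corollary 7.3).

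The result has three limitations. Our hypotheses are programs that predict outputs, rather than recursive machines. The polynomial has a high degree, and we report no experiments. We do not settle the learnability of deterministic pushdown automata with no assumption on calls.

*Related work.* State matching is due to [15] and is developed further in [16]. Both works learn flat machines. Modular visibly pushdown automata [17, 11] and systems of procedural automata [9] are efficiently learnable, with automata as hypotheses, when calls *and* returns are input symbols. The model of [7] makes the same visibility assumption. V-Star [13] infers call and return tokens for targets that are visibly pushdown after tokenisation.

The closest result with hidden returns is Ishizaka's polynomial-time learner for simple deterministic languages [12]. It needs no marks and also uses hypotheses outside the target class, but its components have a single exit. Distributional learners [14] require nonterminals that can be characterised through their contexts. General context-free grammars are not polynomially predictable with membership queries, under cryptographic assumptions [4]. We know of no published polynomial-time learner for general recursive machines with both hidden returns and an unbounded number of exits.

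We trace errors through a recursive hypothesis as in [19, 12], and use linear dependencies between rows as in [5]. The fact that the behaviour after one exit may be expressible through other exits is familiar from equivalence checking for pushdown automata [18].

## 2 Overview

We illustrate the setting with an SUL $\mathcal S$ that has inputs $1,2,3,!$ and nodes $q_0,\dots,q_3$. In node $q_j$ every input produces output $j$.

- A digit $i\ne j$ calls a component with entry $q_i$.
- The digit $j$ returns *ok*, and the caller resumes in the node that made the call.
- The input $!$ returns *err*, except in $q_0$, where it does nothing. Callers in $q_0$ and $q_3$ catch the error and resume. Other callers pass it on within the same step.

*Limits of flat learning.* There are $3\cdot2^{d-1}$ sequences of $d$ digits without an immediate repetition. Any two are separated by feeding one of them back in reverse. A Mealy machine that is correct up to length $2d$ therefore needs at least that many states, whatever references the learner has.

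*Marks.* Consider a reference with four states, where state $j$ always outputs $j$. It knows nothing about the transitions of $\mathcal S$. Still, matching against it shows that the words $21$ and $31$ lead to the same node. We say that they carry the same mark.

*Self-matching.* After $21$ and after $31$, the SUL behaves identically until the current call returns. So one of these contexts can serve as a reference for the other. If the call returns *ok* after some long word, we may replace that word by the short word $1$ and continue in the actual context. Thus a few contexts and a few short words can explain every copy.

*Hidden returns.* From $q_1$, the word $2!$ returns but $32!$ does not. In this example, comparing two contexts reveals a return at once. In general, contexts may agree long after a return. A word that has not returned may also imitate one that has, in some contexts and not in others.

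We therefore build *detectors*, which are finite sets of tests that suggest a return, and we allow them to be wrong. The central lemma says that a detector which fires too early points to a specific word that the learner is missing. Only polynomially many such words are ever needed.

*Outline.* Sec. 3 defines the model. Sec. 4 develops detectors, and Sec. 5 assembles them into hypotheses. Sec. 6 gives the algorithm and Sec. 7 its applications. All proofs are in the appendices.

## 3 Preliminaries

Fix inputs $I$ with $|I|=k$ and outputs $O$ with $|O|\geq 2$. For a word $z$, we write $z[{:}j]$ for its prefix of length $j$ and $z[j{:}]$ for the rest. A *factor* is a contiguous subword.

**Definition 3.1.** A *recursive Mealy machine* has disjoint finite sets of *nodes* $Q$, *exits* $E$ and *boxes* $K$. With $\mathit{Act}=Q\cup E\cup K$, it has an initial node $q_0$ and functions
$$\delta\colon Q\times I\to \mathit{Act},\quad \lambda\colon Q\times I\to O,\quad \mathsf{entry}\colon K\to Q,\quad \mathsf{ret}\colon K\times E\to \mathit{Act}.$$
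Its *size* is $n=|\mathit{Act}|$. A *configuration* consists of a stack of boxes and a node. On input $i$ in node $q$, the machine outputs $\lambda(q,i)$ and executes $\delta(q,i)$, where:

- executing a node moves to that node;
- executing a box $\kappa$ pushes $\kappa$ and moves to $\mathsf{entry}(\kappa)$;
- executing an exit $e$ pops the top box $\kappa$ and executes $\mathsf{ret}(\kappa,e)$.

Runs start in $q_0$ with an empty stack. We require that they never execute an exit on an empty stack.

Ordinary Mealy machines are the case $E=K=\emptyset$. The model also includes, with polynomial overhead, complete deterministic pushdown automata in the usual normal form. In this form a reading move adds at most one stack symbol, and $\varepsilon$-moves terminate and add none. The nodes are the pairs of a state and a top symbol that enable no $\varepsilon$-move. The exits are the control states. A box records the node entered by a push and the symbol left below it.

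Let $\mathsf{node}(w)$ be the node that the SUL reaches on $w$, and put
$$f(w)=\big(\lambda(\mathsf{node}(w),i)\big)_{i\in I}.$$
We encode $f(w)$ in $\mathbb F_2^{\,p}$, where $p=k\lceil\log_2|O|\rceil$. We write $w\equiv w'$ if $f(wz)=f(w'z)$ for all $z$.

An *output query* (OQ) returns the outputs of the SUL on a word, so $k$ OQs determine $f(w)$. An *equivalence query* (EQ) submits a program that predicts outputs without access to the SUL. The teacher accepts it if it is correct on all words, and otherwise returns an arbitrary counterexample. Throughout, $m\ge1$ is the length of the longest counterexample so far, with $m=1$ initially.

**Definition 3.2.** The *local run* from a node $q$ starts in $q$ with an empty stack and halts if it executes an exit on an empty stack. A word $x$ is *inner* for $q$ if the local run on $x$ does not halt. From $q$, the word $x$ has as its *result*

- the node $q'$, if $x$ is inner and ends in $q'$ with an empty stack;
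- the box $\kappa$, if $x$ is inner and ends in $\mathsf{entry}(\kappa)$ with stack $\kappa$;
- the exit $e$, if the local run halts with $e$ on the last letter of $x$.

Other words have no result.

**Lemma 3.3.** Let $\mathsf{node}(u)=q$.

1. If $x$ is inner for $q$, then $f(ux)$ depends only on $q$ and $x$.
2. If $x$ is not inner for $q$, then its shortest prefix that is not inner has an exit as its result.
3. If $x$ and $x'$ have the same result from $q$, then $ux\equiv ux'$.

A *call word* is $\varepsilon$ or a word whose last step pushes a box.

**Lemma 3.4.** For all words $t,y$ there is a factorisation $ty=u\,x\,y'$ such that $u$ is a call word and a prefix of $t$, $y'$ is a suffix of $y$, $xy'$ is inner for $\mathsf{node}(u)$, and $x$ has a result from $\mathsf{node}(u)$.

**Definition 3.5.** A *marking* of *width* $g$ assigns to each word $u$ at most $g\cdot(|u|+1)$ *marks*, which the learner can list. One mark $\mu_0$ is carried only by $\varepsilon$. A mark is *selective* if all words carrying it lead to the same node. The marking *recognises calls with $s$ marks* if there are $s$ selective marks such that every nonempty call word carries one of them.

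The learner does not know which marks are selective. Words other than call words may carry selective marks, and the total number of marks may be infinite.

## 4 State Matching up to a Return

A *pool* is a finite set of words $Y\supseteq I\cup\{\varepsilon\}$ that is closed under factors. In this section we fix a pool $Y$, the maximal length $L$ of its words, and a mark $\mu$ that need not be selective.

### 4.1 Detectors

A *test* is a pair of words $(b,\rho)$, where the *context* $b$ carries $\mu$. For a set $W$ of tests, we write $x\approx_W y$ if $f(bx\rho)=f(by\rho)$ for all $(b,\rho)\in W$.

**Definition 4.1.** A *detector* $d$ consists of

- a word $y_d\in Y$ and a *level* $h_d$ with $|y_d|\le h_d\le L$;
- a nonempty interval of *budgets* $J_d=[\beta_d,\beta'_d)$ of natural numbers, where $\beta'_d$ may be $\infty$;
- a finite set $W_d$ of tests $(b,\rho)$, each with $|b|+|\rho|\le\beta_d$;
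- a word $\tau_d$ with $|\tau_d|\le\beta_d$, called its *trail*.

It is *enabled* at $(h,\beta)$ if $h_d=\min(h,L)$ and $\beta\in J_d$. It *fires* on $(x,h,\beta)$ if, in addition, $x\approx_{W_d}y_d$. A *matcher* is a list of detectors, ordered by age.

A detector that fires on $x$ proposes to replace $x$ by $y_d$. Levels and budgets will ensure that tests and replacements never make a word longer.

**Definition 4.2.** The *scan* of $(x,h,r,\beta)$ considers $j=0,\dots,|r|$ in order. For each $j$, it inspects the detectors enabled at $(h+j,\beta-j)$, from newest to oldest. Its *outcome* is the first pair $(j,d)$ with $x\,r[{:}j]\approx_{W_d}y_d$, or $\bot$ if there is none.

Let $b,b'$ carry $\mu$, with $\max(|b|,|b'|)+|r|\le\beta$. Then $(x,h,r,\beta)$ is a *conflict for $(b,b')$* if

- the outcome is $(j,d)$ and $f(bxr)\ne f(b\,y_d\,r[j{:}])$, or
- the outcome is $\bot$ and $f(bxr)\ne f(b'xr)$.

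In the first case the proposed replacement is wrong. In the second, two contexts disagree although no return was detected.

**Example 4.3.** In the SUL of Sec. 2, let $y_d=1$ and $W_d=\{(21,\varepsilon),(31,\varepsilon)\}$. The word $221$ passes both tests, because it leads to $q_2$ and $q_3$, as $1$ does. A word that is inner for $q_1$ leads to the same node in both contexts, so it fails one of them.

### 4.2 Refining a Matcher

Matchers start empty and grow only by the following procedure.

**Procedure Refine.** The input is a conflict $(\varepsilon,0,z,\beta_0)$ for some $(b,b')$. Choose the largest $l\le|z|$ for which some $y\in Y$ with $|y|\le l$ makes
$$(y,\ l,\ z[l{:}],\ \beta_0-l)$$
a conflict for $(b,b')$. The choice $l=0$, $y=\varepsilon$ always qualifies. Fix such a $y$, and put $r=z[l{:}]$ and $\beta=\beta_0-l$.

Append a detector with word $y$, level $\min(l,L)$ and interval $[\beta,\beta')$. Here $\beta'$ is the least $\beta_d>\beta$ among the existing detectors, or $\infty$ if there is none. Its tests $W$ and trail $\tau$ record the scan of $(y,l,r,\beta)$:

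1. Put $(b,r)$ and $(b',r)$ in $W$.
2. For each pair $(j,d)$ inspected without success, choose one test $(t,\rho)\in W_d$ on which $y\,r[{:}j]$ and $y_d$ differ. Put $(t,r[{:}j]\rho)$ in $W$.
3. If the outcome is $(j,d)$, put $(t,r[{:}j]\rho)$ in $W$ for every $(t,\rho)\in W_d$, and let $\tau=r[{:}j]\tau_d$. If the outcome is $\bot$, let $\tau=r$.

The length bounds of Definition 4.1 hold because $\beta_d\le\beta-j$ for every inspected pair. Every word that passes the new tests reproduces the conflict:

**Lemma 4.4.** In the notation above, suppose $x\approx_W y$ and $\min(h,L)=\min(l,L)$. In the matcher before the refinement, $(x,h,r,\beta)$ is a conflict for $(b,b')$ with the same outcome as $(y,l,r,\beta)$.

The size of a matcher is bounded even if its mark is not selective.

**Lemma 4.5.** Every sequence of refinements is finite. If all its inputs have $\beta_0\le m$, then there are at most $D=|Y|(L+1)(m+1)$ detectors, each with at most $D\,(2+(m+1)D)$ tests.

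Call a word $x$ *missing* if, from some node, it has a result that no $y\in Y$ with $|y|\le|x|$ has. The next lemma is the central step.

**Lemma 4.6.** Let $\mu$ be selective, with node $q$. If $x$ is inner for $q$ and a detector $d$ fires on $(x,|x|,\gamma)$ for some $\gamma$, then a prefix of $x\tau_d$ is missing.

### 4.3 Returns inside a Test

To run a detector, a hypothesis must predict values $f(uxr)$ in which $r$ is a test suffix. Scanning into $r$ would append further tests to it, and so on recursively. We avoid this by linear algebra.

The *profile* of a context $b$ for $r$ is the vector over $\mathbb F_2$
$$\pi(b,r)=\Big(1,\ \big(f(b\,y\,r[j{:}])\big)_{y\in Y,\ 1\le j\le|r|}\Big).$$
A finite set $\Gamma$ of words carrying $\mu$ *spans* $u$ for $r$ if $|b|\le|u|$ for all $b\in\Gamma$ and $\pi(u,r)=\sum_{b\in\Gamma}\pi(b,r)$.

**Lemma 4.7.** Let $u$ carry $\mu$, and let $\Gamma$ span $u$ for $r$. Put $z=xr$ and $\beta=|uz|$. Suppose the scan of $(\varepsilon,0,z,\beta)$ does not stop at a position $j\le|x|$. Then either $f(uz)=\sum_{b\in\Gamma}f(bz)$, or $(\varepsilon,0,z,\beta)$ is a conflict for some pair of words from $\Gamma\cup\{u\}$.

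## 5 Hypotheses from Matchers

### 5.1 Anchors and Views

The learner works in *phases*. During a phase, the pool $Y$ and a finite set of *admitted* marks, containing $\mu_0$, are fixed. The following data start empty in each phase and only grow:

- a matcher $M_\mu$ for each admitted mark $\mu$;
- sets $G(\mu,r)$ of words carrying $\mu$, for suffixes $r$;
- a set of pairs of words recorded as *apart*;
- a set of *rejected* views, each with a *blame word*.

Let $C$ consist of $\varepsilon$, the contexts of all tests, and the members of all sets $G(\mu,r)$. Let $R$ consist of $\varepsilon$ and the suffix components $\rho$ of all tests. Define
$$B=\{\text{prefixes of words in }C\cdot Y^4\},\qquad A=B\cdot Y^2 .$$
We call $A$ the set of *anchors* and $A\cdot I$ the *frontier*. The *representative* $\mathsf{rep}(w)$ is the length-lexicographically first anchor $c$ such that $|c|\le|w|$ and $(w,c)$ is not recorded as apart. It may be undefined.

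A *view* of a frontier word $a$ is a triple $(u,v,\mu)$ such that $a=uv$ and $u$ carries the admitted mark $\mu$. It expresses the guess that $u$ made a call from which $v$ has not returned. Every $a$ has the view $(\varepsilon,a,\mu_0)$. The *current view* of $a$ is the first one, in a fixed order, that is not rejected. A phase ends as soon as some frontier word has no current view.

### 5.2 Evaluating a Hypothesis

We define *cells* $H(c,x,r)$ for $c\in A$, $x\in I^*$ and $r\in R$, by recursion on $|x|$. A cell is *correct* if its value is $f(cxr)$. The *lookup* $\langle w,x,r\rangle$ has value $H(\mathsf{rep}(w),x,r)$, or $0$ if $\mathsf{rep}(w)$ is undefined.

Put $H(c,\varepsilon,r)=f(cr)$. To compute $H(c,ix,r)$ for $i\in I$, let $(u,v,\mu)$ be the current view of $ci$.

1. For $l=0,\dots,|x|$, inspect the detectors of $M_\mu$ enabled at $(|v|+l,\ |uxr|-l)$, from newest to oldest. Stop at the first $(l,d)$ such that
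$$\langle bv,\ x[{:}l],\ \rho\rangle=f(b\,y_d\,\rho)\quad\text{for all }(b,\rho)\in W_d .$$
2. If step 1 stops, return $\langle uy_d,\ x[l{:}],\ r\rangle$.
3. Otherwise return $\sum_{b\in\Gamma}\langle bv,x,r\rangle$, where $\Gamma\subseteq G(\mu,r)$ is a fixed set that spans $u$ for $r$. If there is no such set, return $0$.

The *hypothesis* predicts $f(w)$ by $H(\varepsilon,w,\varepsilon)$. Bit patterns that encode no output are read as a default output.

The constants $f(cr)$ and $f(by_d\rho)$, the current views, and the sets $\Gamma$ are computed in advance, using OQs and Gaussian elimination. So the hypothesis needs neither the SUL nor the marking. On input $w$, it fills a table of $\mathcal O(|A|\,|R|\,(|w|+1)^2)$ cells, whose middle arguments are factors of $w$.

**Lemma 5.1.** From a counterexample of length at most $m$, the learner can find an incorrect cell $H(c,ix,r)$ with $|cixr|\le m$ such that all cells it looks up are correct. The time and number of OQs are polynomial in $m$ and the size of the hypothesis.

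## 6 The SelfMatch Algorithm

Consider the cell given by Lemma 5.1, and let $(u,v,\mu)$ be the current view of $ci$. Put $z=vxr$ and $\beta=|uz|\le m$. The *full scan* is the scan of $(\varepsilon,0,z,\beta)$ in $M_\mu$, carried out with OQs. The learner applies the first applicable rule of Table 1.

**Table 1.** Rules for processing an incorrect cell.

| Rule | Precondition | Action |
|---|---|---|
| *no anchor* | The cell makes a lookup $\langle w,x',\rho\rangle$ with $\mathsf{rep}(w)$ undefined. | Reject the view, with blame word $w$. |
| *separation* | The cell makes a lookup $\langle w,x',\rho\rangle$ with $f(wx'\rho)\ne f(\mathsf{rep}(w)x'\rho)$. | Record $(w,\mathsf{rep}(w))$ as apart. |
| *early firing* | The full scan has outcome $(j,d)$ with $j<\lvert v\rvert$. | Reject the view, with blame word $v[{:}j]\tau_d$. |
| *promotion* | The full scan does not stop at any $j\le\lvert vx\rvert$, and no subset of $G(\mu,r)$ spans $u$ for $r$. | Add $u$ to $G(\mu,r)$. |
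| *refinement* | None of the above holds. | Apply Refine to $M_\mu$ and $(\varepsilon,0,z,\beta)$. |

**Lemma 6.1.** Every blame word has length at most $m$. If the refinement rule is reached, then $(\varepsilon,0,z,\beta)$ is a conflict for some pair of words from $G(\mu,r)\cup\{u\}$.

One further rule ends a phase.

**Rule (Ex): Extension.** Suppose all views of a frontier word $a$ are rejected. Add to $Y$ all factors of $a$ and of the blame words of its views. Admit all marks carried by prefixes of $a$. Start a new phase.

The rule uses only the words attached to a single frontier word. Their number does not depend on $|Y|$, which keeps the growth of the pool additive.

**Lemma 6.2.** Suppose the marking recognises calls with $s$ marks. Every application of Ex either admits one of these $s$ marks for the first time, or adds to $Y$ a word that was missing.

The algorithm *SelfMatch* starts with $Y=I\cup\{\varepsilon\}$ and with only $\mu_0$ admitted. It poses an EQ and stops if the hypothesis is accepted. Otherwise it applies one rule of Table 1, applies Ex if possible, and repeats.

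**Theorem 6.3.** Let the SUL be a recursive Mealy machine of size $n$, with a marking of width $g$ that recognises calls with $s$ marks. Then SelfMatch terminates with a hypothesis that is correct on all input sequences. At every point of its run, its time, its number of OQs and EQs, and its number of evaluations of the marking are bounded by a fixed polynomial in $n$, $k$, $\log|O|$, $s$, $g$ and $m$. It does not need to know $n$, $s$ or $m$.

The degree of the polynomial does not depend on the number of exits or the depth of the stack. The time to evaluate the marking is counted separately. It is polynomial for the markings below.

## 7 Learning with and without References

*References.* Let the references be finitely many Mealy machines. As in [15], give each reference state $p$ a finite set $W_p$ of input sequences, for instance its state identifier, over the inputs it shares with the SUL. A word $u$ *matches* $p$ if the SUL after $u$ gives the same outputs as $p$ on all of $W_p$. We use the reference states as marks.

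**Corollary 7.1.** Suppose every nonempty call word matches a selective reference state. Then the SUL is exactly learnable from OQs and EQs in time polynomial in $n$, $k$, $\log|O|$, $m$ and the total size of the references and the sets $W_p$.

The references may be wrong about everything else. The bound holds for every recursive machine that describes the SUL and meets the assumption. A flat machine has no nonempty call words, so for a finite-state SUL the cost is polynomial in the number of states even with useless references.

*No references.* A *token* is a finite input/output trace such that all words whose trace ends in it lead to the same node. A node is *distinctive* if no other node has the same vector of outputs $(\lambda(q,i))_{i\in I}$.

**Corollary 7.2.** Suppose there are $s$ tokens such that every nonempty call word leads to a distinctive node or has a trace ending in one of these tokens. Then the SUL is exactly learnable from OQs and EQs alone, in time polynomial in $n$, $k$, $\log|O|$, $s$ and $m$. The tokens need not be known.

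This includes the following cases.

- Calls are made by input symbols that determine the entry, as in [17, 9]. The return symbols required there can be dropped.
- A deterministic pushdown automaton, with any number of states and stack symbols, reports on each push the node it enters. Pops are not reported.
- The functions $\delta$, $\mathsf{entry}$ and $\mathsf{ret}$ are arbitrary, and $\lambda$ is uniformly random. By a union bound, all nodes are distinctive with probability at least $1-n^2|O|^{-k}$.

*Testing.* In practice, EQs are implemented by testing, which only needs to execute the hypothesis.

**Corollary 7.3.** Under the assumptions of Theorem 6.3, let $\mathcal D$ be any distribution on words of length at most $\ell$. With OQs and samples from $\mathcal D$, and no EQs, one can find a hypothesis whose error under $\mathcal D$ is at most $\eta$, with probability at least $1-\theta$. The time is polynomial in $n$, $k$, $\log|O|$, $s$, $g$, $\ell$, $1/\eta$ and $\log(1/\theta)$.

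## 8 Conclusion

State matching can make the cost of learning depend on the recursive description of a system instead of its number of states. It suffices to recognise where components start. The learner can discover for itself how to handle their returns.

*Future work.* The main open question is whether marks can be removed altogether. Our proof of Lemma 4.6 needs all contexts in a matcher to lead to the same node, and we do not know how to find such sets of contexts efficiently without marks. On the practical side, the anchors should be generated on demand. It would also be useful to know when the final hypothesis can be converted into a small recursive machine.

## References

1. R. Alur, M. Benedikt, K. Etessami, P. Godefroid, T. Reps, M. Yannakakis. Analysis of recursive state machines. *ACM TOPLAS* 27(4), 2005.
2. R. Alur, M. Yannakakis. Model checking of hierarchical state machines. *ACM TOPLAS* 23(3), 2001.
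3. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75(2), 1987.
4. D. Angluin, M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.* 50(2), 1995.
5. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47(3), 2000.
6. C. D. N. Damasceno, M. R. Mousavi, A. Simão. Learning to reuse: Adaptive model learning for evolving systems. *IFM*, 2019.
7. K. Dubrulle, V. Bruyère, G. A. Pérez, G. Staquet. Visibly recursive automata. arXiv:2603.11648, 2026.
8. T. Ferreira, G. van Heerdt, A. Silva. Tree-based adaptive model learning. *LNCS* 13560, 2022.
9. M. Frohme, B. Steffen. Compositional learning of mutually recursive procedural systems. *STTT* 23, 2021.
10. A. Groce, D. Peled, M. Yannakakis. Adaptive model checking. *Log. J. IGPL* 14(5), 2006.
11. M. Isberner. *Foundations of Active Automata Learning: An Algorithmic Perspective*. PhD thesis, TU Dortmund, 2015.
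12. H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning* 5, 1990.
13. X. Jia, G. Tan. V-Star: Learning visibly pushdown grammars from program inputs. *PLDI*, 2024.
14. M. Kanazawa, R. Yoshinaka. Extending distributional learning from positive data and membership queries. *ICGI*, PMLR 217, 2023.
15. L. Kruger, S. Junges, J. Rot. State matching and multiple references in adaptive active automata learning. arXiv:2406.19714, 2024.
16. L. Kruger, S. Junges, J. Rot. Error-awareness accelerates active automata learning. arXiv:2602.21674, 2026.
17. V. Kumar, P. Madhusudan, M. Viswanathan. Minimization, learning, and conformance testing of Boolean programs. *CONCUR*, 2006.
18. G. Sénizergues. L(A)=L(B)? Decidability results from complete formal systems. *Theor. Comput. Sci.* 251, 2001.
19. E. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.
20. F. Vaandrager, B. Garhewal, J. Rot, T. Wißmann. A new approach for active automata learning based on apartness. *TACAS*, 2022.

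## A Proofs of Section 3

### Proof of Lemma 3.3

After $u$, the SUL follows the local run from $q$ on top of the stack left by $u$, until the local run halts. This gives (1). Item (2) follows from the definition of a result.

For (3), a node or box result determines the local configuration, and hence the configuration after $ux$. If the result is an exit $e$, the configuration after $ux$ is obtained by executing $e$ on the stack left by $u$. In all cases, $ux$ and $ux'$ reach the same configuration. ∎

### Proof of Lemma 3.4

Let $u$ be the longest call word that is a prefix of $t$ and for which the rest of $ty$ is inner for $\mathsf{node}(u)$. It exists because $\varepsilon$ qualifies. Follow the local run from $\mathsf{node}(u)$ on the rest of $ty$. It suffices to find a moment, at or after the end of $t$, at which the word read since $u$ has a result.

If the local stack is empty at the end of $t$, take that moment. Otherwise, its bottom box $\kappa$ was pushed in the last step of a prefix $u'$ of $t$ that is longer than $u$. This $u'$ is a call word. By the choice of $u$, the rest of $ty$ after $u'$ is not inner for $\mathsf{node}(u')$. So this occurrence of $\kappa$ is popped while $y$ is read.

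In that step, some action $\mathsf{ret}(\kappa,e)$ is executed on the empty local stack. It is not an exit, because the local run from $\mathsf{node}(u)$ does not halt. So it is a node or a box, and it is the result of the word read since $u$. ∎

## B Proofs of Section 4

### Proof of Lemma 4.4

We have $\min(h+j,L)=\min(l+j,L)$ for all $j\ge0$. So the same detectors are enabled at each position of the two scans.

Let $(j,d)$ be inspected without success in the scan from $y$, and let $(t,\rho)$ be the test chosen in step 2 of Refine. Since $x\approx_W y$,
$$f(t\,x\,r[{:}j]\,\rho)=f(t\,y\,r[{:}j]\,\rho)\ne f(t\,y_d\,\rho).$$
So $(j,d)$ also fails in the scan from $x$. If the scan from $y$ stops at $(j,d)$, the tests of step 3 show in the same way that $x\,r[{:}j]\approx_{W_d}y_d$. Hence the outcomes agree.

By step 1, $f(bxr)=f(byr)$ and $f(b'xr)=f(b'yr)$. So the inequality that defines the conflict also holds for $x$. ∎

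### Proof of Lemma 4.5

We prove the following invariant.

> (∗) For every detector $d$ and every $\gamma\in J_d$, the newest detector that fires on $(y_d,h_d,\gamma)$ is $d$.

Suppose Refine adds $d^*$, with $y,l,r,\beta,\beta',W$ as in the procedure. Then (∗) holds for $d^*$, which is newest and passes its own tests.

Let $d$ be older, and suppose that $d^*$ fires on $(y_d,h_d,\gamma)$ for some $\gamma\in J_d$. Then $\beta_d\le\gamma<\beta'$, so $\beta_d\le\beta$ by the choice of $\beta'$. Also $\beta\le\gamma<\beta'_d$. Hence $\beta\in J_d$.

By (∗) for the old matcher, the scan of $(y_d,h_d,r,\beta)$ in that matcher has outcome $(0,d)$. This outcome replaces $y_d$ by itself, so it gives no conflict. But $y_d\approx_W y$ and $h_d=\min(l,L)$, so it is a conflict by Lemma 4.4. This contradiction proves (∗).

By (∗), distinct detectors with the same word and level have disjoint intervals. If all intervals start at most at $m$, there are thus at most $m+1$ detectors for each word and level. This gives the bound $D$. A new detector has at most $2+(m+1)D$ more tests than the largest older one, which gives the bound on tests.

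For finiteness without a bound on the budgets, note that at most $|Y|(L+1)$ detectors have an unbounded interval. A new detector with a bounded interval starts below an existing one. So the largest starting point increases only finitely often. All starting points are therefore bounded, and the previous count applies. ∎

### Proof of Lemma 4.6

We use induction on the position of $d$ in the matcher, oldest first. Let $d$ have been created by Refine with data $z,\beta_0,b,b',y,l,r,\beta$. All scans below use the matcher just before $d$ was added.

By Lemma 4.4, $(x,|x|,r,\beta)$ is a conflict for $(b,b')$, with the outcome that defined $\tau_d$. Let $j_0$ be the position at which this scan stops, or $j_0=|r|$ if the outcome is $\bot$. In both cases $r[{:}j_0]$ is a prefix of $\tau_d$.

*Case 1: $x\,r[{:}j_0]$ is inner for $q$.* Both $b$ and $b'$ lead to $q$. If the outcome were $\bot$, Lemma 3.3(1) would give $f(bxr)=f(b'xr)$, and there would be no conflict. So the outcome is $(j_0,d')$ for an older detector $d'$, which fires on $(x\,r[{:}j_0],\ |x|+j_0,\ \beta-j_0)$. By induction, a prefix of $x\,r[{:}j_0]\,\tau_{d'}=x\tau_d$ is missing.

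*Case 2: $x\,r[{:}j_0]$ is not inner for $q$.* Since $x$ is inner, Lemma 3.3(2) gives a $j$ with $1\le j\le j_0$ such that $x'=x\,r[{:}j]$ has an exit as its result. The word $x'$ is a prefix of $x\tau_d$. We show that it is missing.

The scan does not stop before $j$. So $(x',\ |x|+j,\ r[j{:}],\ \beta-j)$ is a conflict for $(b,b')$.

Suppose some $y'\in Y$ with $|y'|\le|x'|$ has the same result from $q$ as $x'$. The contexts $b,b'$ and those of all tests carry $\mu$, so they lead to $q$. By Lemma 3.3(3), replacing $x'$ by $y'$ changes no value in the scan or in the conflict.

Since $d$ fires, $\min(|x|,L)=\min(l,L)$. Hence
$$|y'|\le\min(|x|+j,L)=\min(l+j,L)\le l+j .$$
The equality in this chain lets us replace $|x|+j$ by $l+j$ in the scan. So $(y',\ l+j,\ z[l+j{:}],\ \beta_0-l-j)$ is a conflict for $(b,b')$ with $|y'|\le l+j$. This contradicts the maximality of $l$. ∎

### Proof of Lemma 4.7

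Suppose there is no conflict for any pair from $\Gamma\cup\{u\}$.

If the outcome is $\bot$, then $f(bz)=f(uz)$ for all $b\in\Gamma$. The first coordinate of the profiles shows that $|\Gamma|$ is odd. So $\sum_{b\in\Gamma}f(bz)=f(uz)$.

Otherwise the outcome is $(|x|+j,d)$ with $1\le j\le|r|$. Then $f(bz)=f(b\,y_d\,r[j{:}])$ for all $b\in\Gamma\cup\{u\}$. The right-hand side is the block of $\pi(b,r)$ indexed by $(y_d,j)$. The claim follows from $\pi(u,r)=\sum_{b\in\Gamma}\pi(b,r)$. ∎

## C Proofs of Section 5

### Proof of Lemma 5.1

We first check that every lookup $\langle w,x',\rho\rangle$ made by a cell $H(c,ix,r)$ satisfies
$$|w\,x'\rho|\le|uvxr|=|cixr|. \tag{1}$$
In step 1, the detector is enabled, so $|b|+|\rho|\le\beta_d\le|uxr|-l$. In step 2, $|y_d|\le h_d\le|v|+l$. In step 3, $|b|\le|u|$. Each of these gives (1). Moreover, $\rho\in R$, $|x'|<|ix|$, and $|\mathsf{rep}(w)|\le|w|$ whenever $\mathsf{rep}(w)$ is defined.

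A counterexample has a prefix $w_0$ with $H(\varepsilon,w_0,\varepsilon)\ne f(w_0)$. Start at this cell. Check the cells it looks up with OQs, and move to an incorrect one as long as there is one.

The middle argument gets shorter in each move, so there are at most $m$ moves. By (1), the total length of the arguments stays at most $m$. The final cell has a nonempty middle argument, since cells with an empty one are correct by definition. ∎

## D Proofs of Section 6

### Proof of Lemma 6.1

A blame word of the *no anchor* rule has length at most $m$ by (1). For *early firing*, $|\tau_d|\le\beta_d\le\beta-j$, so $|v[{:}j]\tau_d|\le\beta\le m$.

Suppose the refinement rule is reached. The first two rules do not apply, and all cells looked up are correct. So every lookup $\langle w,x',\rho\rangle$ of the cell has value $f(wx'\rho)$.

At position $|v|+l$, the full scan has budget $\beta-|v|-l=|uxr|-l$. Step 1 of the cell therefore reproduces the full scan on positions $|v|,\dots,|vx|$. The full scan does not stop before these positions, because *early firing* does not apply.

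If it stops at $(|v|+l,d)$ with $l\le|x|$, the cell has value $f(u\,y_d\,x[l{:}]\,r)$. The cell is incorrect, so this differs from $f(uz)$. We have a conflict for $(u,u)$.

Otherwise, since *promotion* does not apply, the cell has value $\sum_{b\in\Gamma}f(bz)$ for a set $\Gamma\subseteq G(\mu,r)$ that spans $u$ for $r$. This differs from $f(uz)$. Lemma 4.7, with $vx$ in place of $x$, gives the conflict. ∎

### Proof of Lemma 6.2

Let Ex be applied to $a$. When $a$ first became a frontier word in this phase, we had $a=ty$ with $t\in B$ and $y\in Y^2I\subseteq Y^3$. By Lemma 3.4, write $a=u\,x\,y'$, and put $q=\mathsf{node}(u)$.

The set $B$ is prefix-closed and only grows, so $u\in B$ from that moment on. The pool is closed under factors, so $y'\in Y^3$.

The call word $u$ carries a selective mark $\mu$, which is $\mu_0$ or one of the $s$ given marks. If $\mu$ is not admitted, then Ex admits it and we are done. Otherwise $(u,xy',\mu)$ is a view of $a$, and it has been rejected.

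Pairs recorded as apart are inequivalent. So $\mathsf{rep}(w)$ is defined whenever some anchor $c\equiv w$ has $|c|\le|w|$. There are three possible reasons for the rejection.

*Case 1: $\mathsf{rep}(b\,xy')$ was undefined, for some $b\in C$ carrying $\mu$.* We claim that $x$, which is a factor of $a$, is missing. Otherwise some $x^\circ\in Y$ with $|x^\circ|\le|x|$ has the same result from $q$. As $\mathsf{node}(b)=q$, Lemma 3.3(3) gives $b\,x^\circ y'\equiv b\,xy'$. But $b\,x^\circ y'\in C\cdot Y^4\subseteq A$, so the representative was defined. This is a contradiction.

*Case 2: $\mathsf{rep}(uy_d)$ was undefined.* The blame word is $uy_d$. Lemma 3.4 gives $uy_d=u_1x_1y_1$, where $u_1$ is a prefix of $u$, $y_1$ is a suffix of $y_d$, and $x_1$ has a result from $\mathsf{node}(u_1)$. Thus $u_1\in B$ and $y_1\in Y$.

If $x_1$ were not missing, we could replace it by a pool word $x^\circ$ that has the same result and is no longer. Then $u_1x^\circ y_1\in B\cdot Y^2=A$ would be equivalent to $uy_d$ and no longer than it. So $x_1$ is missing.

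*Case 3: the view was rejected by early firing.* A detector $d$ of $M_\mu$ fired on $(x',|x'|,\gamma)$ for a prefix $x'$ of $xy'$, and the blame word is $x'\tau_d$. The word $xy'$ is inner for $q$, so $x'$ is too. By Lemma 4.6, a prefix of the blame word is missing.

In each case, Ex adds the missing word to $Y$. ∎

### Proof of Theorem 6.3

The algorithm stops only when the teacher accepts. It remains to prove the bounds and termination.

*Number of phases.* When Ex is applied to $a$, one of its views has just been rejected, so $|a|\le m$ by Lemma 5.1. Together with Lemma 6.1, this shows that all pool words have length at most $m$.

For a node $q$ and an action $\alpha$, let $\ell(q,\alpha)$ be the least length of a pool word with result $\alpha$ from $q$, or $\infty$ if there is none. These values never increase, and adding a missing word decreases one of them. There are at most $n^2$ values, all in $\{0,\dots,m,\infty\}$. By Lemma 6.2, Ex is applied at most
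$$P=s+n^2(m+1)$$
times.

*Size of the pool.* A word of length at most $m$ has at most $g(m+1)^2$ views and at most $(m+1)^2$ factors. Its prefixes carry at most $g(m+1)^2$ marks. Hence
$$|Y|\le k+1+P\,\big(g(m+1)^2+1\big)(m+1)^2,$$
and at most $1+Pg(m+1)^2$ marks are admitted.

*Size of the data in a phase.* Every call of Refine has $\beta_0\le m$. By Lemma 4.5, the matchers have polynomially many detectors and tests. So $R$ has polynomial size, and its words have length at most $m$.

The words in $G(\mu,r)$ have length at most $m$. By the precondition of *promotion*, those of any one length have linearly independent profiles. Hence
$$|G(\mu,r)|\le(m+1)(1+p\,|Y|\,m).$$
So $C$ has polynomial size, and its words have length at most $m$. It follows that $|A|\le(5m+1)\,|C|\,|Y|^6$, and that anchors have length at most $7m$. The number of views is therefore polynomial.

The first component of a pair recorded as apart has the form $bv$ or $uy$, with $b\in C$, $y\in Y$ and $(u,v,\mu)$ a view. The second component is an anchor. So the number of such pairs is polynomial too.

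*Work in a phase.* Each counterexample rejects a new view, records a new pair, adds a word to some $G(\mu,r)$, or adds a detector. None of these is undone within the phase. So a phase contains polynomially many EQs.

Building a hypothesis, finding the cell of Lemma 5.1 and applying a rule involve searches over the sets just bounded, scans and Gaussian elimination. They need polynomially many values of $f$ and of the marking, on words of length $\mathcal O(m)$. This proves the bounds.

*Termination.* We must also exclude an infinite run with ever longer counterexamples. The values $\ell(q,\alpha)$ cannot decrease forever, so there are finitely many phases. Within a phase, each of the finitely many matchers is refined finitely often, by Lemma 4.5. So $R$ stabilises.

Suppose infinitely many words were added to some $G(\mu,r)$. They would contain an infinite subsequence with nondecreasing lengths. By the precondition of *promotion*, the profiles of this subsequence would be linearly independent, which is impossible in finite dimension.

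Hence $C$ and $A$ stabilise. After that, only finitely many views can be rejected and finitely many pairs recorded. So every phase is finite. ∎

## E Proofs of Section 7

### Proof of Corollary 7.1

Let $o$ be the number of reference states. Together with $\mu_0$, matching defines a marking of width $o+1$ that recognises calls with at most $o$ marks. It is evaluated on $u$ by the OQs $uw$ for $w\in\bigcup_pW_p$. Apply Theorem 6.3. ∎

### Proof of Corollary 7.2

Give each word $u$ the mark $f(u)$ and one mark for each suffix of its input/output trace. Give $\varepsilon$ also the mark $\mu_0$. This marking has width $3$ and is evaluated with $k$ OQs.

Tokens are selective marks by definition, and so are the output vectors of distinctive nodes. Hence calls are recognised with at most $s+n$ marks. Apply Theorem 6.3. ∎

### Proof of Corollary 7.3

We use Angluin's sampling argument [3]. Answer the $j$-th EQ by testing the hypothesis on $\lceil(\ln(1/\theta)+j\ln2)/\eta\rceil$ fresh samples from $\mathcal D$. Return a failed test as a counterexample, and stop if there is none.

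If the $j$-th hypothesis has error above $\eta$, it passes with probability at most $\theta2^{-j}$. These probabilities sum to at most $\theta$. All counterexamples have length at most $\ell$, so Theorem 6.3 bounds the number of EQs and the running time. ∎
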